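# The Computational Limits of Learning the Indian Buffet Process

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral methods learn the linear Gaussian model of the Indian Buffet Process (IBP) when its dictionary is well conditioned. We show that no efficient method can handle all dictionaries, provided that learning parity with noise (LPN) is hard. Even learning to generate samples within total variation distance 1/10 is intractable. This holds when the feature frequencies are drawn from the IBP prior and given to the learner, the dictionary has entries in {0,…,4}, and polynomially many observations determine the distribution.

We also find where tractability ends. For $K$ fair features of coherence $\mu$, the complexity is $K^{\Theta(\log K/\log(1/\mu))}$ under subexponential LPN, so tensor decomposition is optimal up to a constant in the exponent. For the IBP with parameter $\alpha$ in dimension $d$, time $e^{O(\alpha)}\mathrm{poly}(d)$ suffices, and statistical query algorithms unconditionally need $2^{\Omega(\alpha)}$.

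## 1 Introduction

Latent feature models explain an observation as a sum of hidden causes. The IBP (Griffiths and Ghahramani, 2011) lets the number of causes grow with the data. In its basic application one observes $x=\Phi z+\epsilon$, where $z$ has independent binary entries, $\Phi$ is an unknown dictionary and $\epsilon$ is Gaussian noise.

Spectral methods recover such models from low-order moment tensors (Anandkumar et al., 2014). Tung, Wu, Zaheer and Smola (2017) developed them for the IBP. Their guarantee needs linearly independent features and depends on the smallest singular value of the dictionary. Tensors of higher order allow more features than dimensions, under a similar condition on tensor powers of the features (Goyal et al., 2014).

A nonparametric model has infinitely many features in a fixed dimension, so it is natural to ask whether these conditions can be dropped. The parameters may then be statistically out of reach (Anderson et al., 2014), but one can still hope to learn the distribution. For mixtures of Gaussians with identity covariance this hope was recently realized: a sampler can be learned in polynomial time without any condition (Do and Dao, 2026, following Diakonikolas and Kane, 2024).

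We prove that the IBP behaves differently, and that the conditions of spectral methods reflect the true cost of learning it. The main results are Theorems 10 and 11. The accompanying upper bounds are short consequences of known results.

The closest lower bounds concern Gaussian mixtures with general covariances. They apply to statistical query algorithms (Diakonikolas et al., 2017) or to learners whose density can be evaluated (Bruna et al., 2021; Gupte et al., 2022). Chen et al. (2022) give a statistical query bound for generators with one hidden layer. Ruling out arbitrary samplers takes more than showing that the data look random, since a sampler need not reveal what it has learned. Such results are known for general circuits (Kearns et al., 1994; Xiao, 2010). We know of none for a linear model.

**Outline:** We build a dictionary for which producing a new observation amounts to forging a message authentication code. There are three steps:

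- Construct two sums of features with the same moments, one of random parity and one always even.
- Hide a key in the choice between them, so that an observation reveals little beyond its residue modulo 4.
- Make the residue an authenticated message, in which a random tag selects part of the key.

Selecting part of an LPN key by a tag follows Kiltz et al. (2011). Encoding a nonlinear function in a sum of independent terms is in the spirit of Halevi et al. (2023).

Section 2 defines the models. Section 3 constructs the dictionary from moment identities. Section 4 gives the learning algorithms and a simulator. Section 5 proves the lower bounds, with technical constructions deferred to the Appendix.

## 2 Model Settings

### 2.1 The Indian Buffet Process

Under $\mathrm{IBP}(\alpha)$, the frequencies $\pi_1,\pi_2,\ldots$ are the points of a Poisson process on $(0,1)$ with intensity $\alpha\,d\pi/\pi$ (Teh et al., 2007). Given the frequencies, observations are independent copies of
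$$x=\sum_k z_k\phi_k+\epsilon,\qquad z_k\sim\mathrm{Bernoulli}(\pi_k),\quad \epsilon\sim\mathcal N(0,\sigma^2I_d).\tag{1}$$
We also consider (1) with $K$ features and fixed frequencies. We call $z_k\phi_k$ a *feature* with *column* $\phi_k$. It is *fair* if $\pi_k=1/2$, and *nearly fair* if $\pi_k\in J=[0.499,0.501]$. The *coherence* of $\Phi$ is the largest absolute cosine between two columns.

**Learners.** A *learner of size $S$* for a family of dictionaries is a randomized circuit of size $S$. It reads observations to finite precision and prints a sampling circuit. For every dictionary in the family, with probability at least 9/10, the sampler's output must be within total variation distance 1/10 of $x$ after both are rounded to $\mathbb Z^d$.

Rounding only makes the task easier. The learner may depend arbitrarily on $\pi$, $\sigma$ and the family.

### 2.2 Learning Parity with Noise

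An LPN sample is $(u,\langle s,u\rangle+\nu)$ over $\mathbb F_2$. The secret $s\in\mathbb F_2^n$ is uniform and shared by all samples, $u$ is uniform, and $\nu\sim\mathrm{Bernoulli}(1/50)$. We say LPN is *$T$-hard* if no circuit of size $T$ distinguishes such samples from uniform ones with advantage above $1/T$.

The *LPN assumption* (Blum et al., 1993) is $n^C$-hardness for every $C$ and all large $n$. *Subexponential LPN* is $2^{n^c}$-hardness for some $c>0$. For comparison, the algorithm of Blum et al. (2003) takes time $2^{O(n/\log n)}$.

Throughout, $n$ is large. Probabilities used by a circuit are rounded to polynomially many bits, at an exponentially small cost.

## 3 Spectral Characterization

The cumulant tensor of order $j$ of a sum of features is
$$\sum_k\kappa_j(\pi_k)\,\phi_k^{\otimes j},\qquad \kappa_1(\pi)=\pi,\quad \kappa_{j+1}=\pi(1-\pi)\kappa_j'.\tag{2}$$
For $j\le4$ these are the tensors of Tung et al. (2017). We begin with pairs of models that they cannot separate, even at high order.

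### 3.1 Features with Matching Moments

**Definition 1 (Wire)** *Let $0\ne v\in\{0,1\}^d$. A wire in direction $v$ is a pair of sums of features with integer columns. Its dead version satisfies $W^0\equiv0\pmod 4$. Its live version satisfies $W^1\equiv2bv\pmod4$ for a random bit $b$, its parity. The wire has order $r$ and error $\zeta$ if:*

1. *$|\Pr\{b=1\}-1/2|\le\zeta$.*
2. *Given either value of $b$, each mixed moment of $W^1$ of degree less than $r$ is within $\zeta$ of that of $W^0$.*
3. *The same moment bound holds for some decoy $2Bv+W'$. Here $B$ is a sum of $n$ independent nearly fair bits, and $W'$ is an independent sum of features that is always congruent to $0$ or $2v$ modulo 4.*

When a model uses one version of a wire, any unused features receive the column 0.

**Lemma 2** *The following wires exist in every direction $v$, with columns in $\{0,2v,4v\}$.*

(a) *A wire of order $n$ and error 0 on $3n$ explicit frequencies.*

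(b) *A wire of order 1 and error $2^{-n}$ on any $n$ nearly fair frequencies.*

(c) *For fixed $r$, with probability $1-O(n^{-5/2})$, a wire of order $r$ and error $2^{-n/2}$ on $n+n^9$ frequencies drawn independently from a fixed density on $J$.*

**Proof** In each case the live version serves as the decoy.

For (a), let $\xi$ be a sum of $2n$ fair bits and put $W^1=2\xi v$. Conditioning on the parity of $\xi$ leaves any $2n-1$ of the bits independent and fair. It therefore preserves all moments of degree less than $2n$. Given that $\xi$ is even, its generating function is
$$\frac{(1+w)^{2n}+(1-w)^{2n}}{2^{2n}}=\prod_{j=1}^n\left(\sin^2\theta_j+w^2\cos^2\theta_j\right),\qquad\theta_j=\frac{(2j-1)\pi}{4n}.$$
Indeed, both sides have degree $2n$, vanish at $\pm i\tan\theta_j$, and equal 1 at $w=1$. So $W^1$ given $b=0$ is itself a sum of independent features, with column $4v$ and frequencies $\cos^2\theta_j$. This sum is $W^0$.

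For (b), give every feature the column $2v$ in the live version, and put $W^0=0$. Part (c) is proved in Appendix A. ∎

### 3.2 Application to the IBP

A *key* is $s=(s_0,\ldots,s_n)$ with $s_a\in\mathbb F_2^n$. For $u=(u_0,\ldots,u_n)$ and a *tag* $t\in\mathbb F_2^n$, put
$$L_a=\langle s_a,u_a\rangle,\qquad F_s(t,u)=L_0+\sum_{a=1}^nt_aL_a.$$

We now define a dictionary $\Phi_s$. Its *main coordinates* are:

- $(a,j)$ for $0\le a\le n$ and $1\le j\le n$;
- $a^0$ and $a^1$ for $1\le a\le n$;
- one coordinate $*$, and $2n+3$ private coordinates.

We allow up to $n$ further coordinates, which are used only in Appendix C. Let $e_i$ denote the unit vectors, and set $o(0)=*$ and $o(a)=a^1$ for $a\ge1$. The noiseless observation $X=\Phi_sz$ is the sum of five independent parts.

**Key wires.** Each $(a,j)$ has a wire in direction $e_{(a,j)}$, live exactly when $s_{aj}=0$. It also has a wire in direction $e_{(a,j)}+e_{o(a)}$, live exactly when $s_{aj}=1$. Let $u_{aj}$ be the parity of the live one.

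**Mask wires.** Each $a\ge1$ has a live wire in direction $e_{a^0}+e_{a^1}+e_*$, with parity $\rho_a$.

**Spare wires.** Each main coordinate $i$ has two dead wires in direction $e_i$.

**Exposed features.** These are $2n+3$ nearly fair features, in groups $0,\ldots,n$. Group $a\ge1$ has bits $z_a,z_a'$ with columns $e_{a^0}+e_{a^1}$ and $3e_{a^0}+e_{a^1}$. Group 0 has three bits with column $e_*$, and $z_0'$ indicates that all three are equal. Each of these columns also has the entry 4 in its own private coordinate. Their sum is denoted by $N$.

**Blur.** This is $G=G_1+\cdots+G_r$. The $G_l$ are independent sums of features with columns in $4\mathbb Z^d$, and for all $l,i$,
$$\|\mathrm{law}(G_l)-\mathrm{law}(G_l+4e_i)\|_1\le\eta.\tag{3}$$

All wires have order $r$ and error $\zeta$. The key affects only which key wires are live. Let $R$ be $d+r$ plus the total $\ell_1$ norm of the columns of all exposed features, wire versions and decoys.

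For any integer vector, write $X_i\equiv l_i+2h_i\pmod4$ with bits $l_i,h_i$. *Decode* it, over $\mathbb F_2$, by
$$t_a=l_{a^0},\quad u_{aj}=h_{(a,j)},\quad g_a=h_{a^0}+h_{a^1},\quad g_0=h_*+l_*+1+\sum_{a=1}^nh_{a^{t_a}}.$$

**Lemma 3** *For $X=\Phi_sz$, decoding recovers $u$, and for $a\ge1$,*
$$t_a=z_a+z_a',\quad h_{a^{t_a}}=\rho_a+t_aL_a,\quad g_a=L_a+z_a',\quad g_0=F_s(t,u)+z_0'.$$
*The bits $t,u,g,l_*$ and $(h_{a^{t_a}})_a$ determine $X$ modulo 4.*

**Proof** Modulo 4, the wires contribute $2u_{aj}$ at $(a,j)$, $2(\rho_a,\rho_a+L_a)$ at $(a^0,a^1)$, and $2(L_0+\sum_a\rho_a)$ at $*$.

If $z_a=z_a'$, group $a$ contributes $(0,2z_a')$ at $(a^0,a^1)$. Otherwise it contributes $(1+2z_a',1)$. For group 0, the four possible values of $N_*$ give $\lfloor N_*/2\rfloor+N_*+1\equiv z_0'\pmod2$. The formulas follow.

The listed bits determine every $h_i$ outside the private coordinates. Also $l_{a^1}=t_a$, and all remaining residue bits are zero. ∎

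In particular, $g_0=F_s(t,u)$ with probability at least 0.74.

## 4 Algorithms for the IBP

### 4.1 Learning Algorithms

**Proposition 4** *Let $\alpha$ and $\sigma>0$ be known. With probability 0.99 over $\pi\sim\mathrm{IBP}(\alpha)$, a sampler for (1) can be learned for every $\Phi$, to total variation $\varepsilon$ with confidence 9/10, in $e^{O(\alpha)}\mathrm{poly}(d,1/\varepsilon)$ arithmetic operations.*

**Proof** Do and Dao (2026, Theorem 9.1) learn a sampler for any mixture of $k$ identity-covariance Gaussians. For error $\varepsilon\le1/2$ and confidence 0.99, they use at most $(dk/\varepsilon)^C$ samples and operations.

Put $\beta=1/(2C+2)$ and $Z=e^{100\alpha/\beta}$. Since $\mathbf E\sum_k\pi_k^\beta=\alpha/\beta$, with probability 0.99 we have $\sum_z\Pr(z)^\beta\le\prod_k(1+\pi_k^\beta)\le Z$.

At most $k=Zp^{-\beta}$ patterns $z$ then have probability at least $p$, and the others have total mass at most $Zp^{1-\beta}$. The algorithm meets one of the others with probability at most $(d/\varepsilon)^CZ^{C+1}\sqrt p$. Choose $p$ to make this $\varepsilon/100$, and compare with the mixture restricted to the frequent patterns. The error is at most $2\varepsilon$. ∎

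The next bound is the standard higher-order spectral method, in substance that of Goyal et al. (2014).

**Proposition 5** *Consider $K\ge d$ fair features of coherence at most $\mu\le1/2$. Suppose that the column norms and the known $\sigma$ lie between $K^{-O(1)}$ and $K^{O(1)}$. Then a sampler with error 1/10 can be learned in time $K^{O(1+\log K/\log(1/\mu))}$.*

**Proof** Let $q$ be the least even integer with $K\mu^q\le1/2$, and put $a_k=\phi_k^{\otimes q}$. The Gram matrix of the normalized $a_k$ has eigenvalues in $[1/2,3/2]$. By (2), the cumulant of order $3q$ is $\kappa_{3q}(1/2)\sum_ka_k^{\otimes3}$. Its coefficient has absolute value at least $1/8$, as do all even cumulants of a fair bit.

Suppose the matrix $(a_k)$ has singular values in $[1/\Lambda,\Lambda]$. Such a tensor can then be decomposed to accuracy $\varepsilon$ in time $\mathrm{poly}(d^q,\Lambda,1/\varepsilon)$, given an estimate with error inverse polynomial in the same quantities (Bhaskara et al., 2014).

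Here $\Lambda=K^{O(q)}$ and $q=O(\log K)$, so $K^{O(q)}$ observations provide the estimate. We obtain each $\phi_k$ up to sign, with any desired inverse polynomial accuracy. Signs do not affect the law of $\phi_k(z_k-1/2)$, and the mean is estimated directly. Gaussian noise converts these parameter errors into a total variation bound. ∎

### 4.2 Simulation Algorithm

A *record* for the key $s$ is $(t,u,f,c)$. The bits $t_a$ are independent, with the law of $z_a+z_a'$. The array $u$ and the flags $f\in\mathbb F_2^n$ are uniform. With independent $\nu_a\sim\mathrm{Bernoulli}(1/8)$,
$$c_0=F_s(t,u)+\nu_0,\qquad c_a=\begin{cases}L_a+\nu_a,&f_a=1,\\ \text{a fresh fair bit},&f_a=0.\end{cases}$$
Ignoring the flags, $c_0$ has error rate $\tau_0=1/8$, and each other $c_a$ has error rate $\tau_a=5/16$. The following algorithm does not know the key.

**Algorithm 1: Simulating an observation from a record**

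1. Draw the exposed features conditionally on $z_a+z_a'=t_a$. Draw a decoy $2B_ie_i+W_i'$ for the first spare wire of each main coordinate. Set $Y=N+2\sum_iB_ie_i$.
2. For $0\le a\le n$, compute $p_a=\Pr\{z_a'=1\mid Y\}$. Obtain $g_a$ by flipping $c_a$ with probability $(p_a-\tau_a)/(1-2\tau_a)$. Abort if this number is outside $[0,1]$.
3. Draw the bits $h_{a^{t_a}}$ uniformly and set $l_*=Y_*\bmod2$. Together with $t,u,g$, they determine a residue $\varrho\in\mathbb Z_4^d$.
4. Output the sum of $Y+\sum_iW_i'$, dead versions of all key and mask wires, live versions of the second spare wires, and the blur. Condition the live wires on the parities that make the sum congruent to $\varrho$.

The parities in step 4 exist because $Y\equiv\varrho\pmod2$. Each $p_a$ involves only a constant number of coordinates and configurations. Thus the algorithm takes polynomial time.

## 5 Lower Bounds

### 5.1 Accuracy of the Simulation

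**Lemma 6** *Let $U,U'$ take values in the same coset of $4\mathbb Z^d$, with $\ell_1$ norms at most $R$. Suppose their moments of degree less than $r$ differ by at most $\zeta$. For an independent blur $G$,*
$$d_{\rm TV}(U+G,U'+G)\le(R\eta)^r+R^{O(r)}\zeta.$$

**Proof** Write points of the coset as $\varrho+4k$ with $\varrho\in\{0,1,2,3\}^d$. On both supports $\|k\|_1\le R$. Let $w_i$ denote translation by $4e_i$.

Telescoping along a lattice path writes $w^k-1$ as a sum of $\|k\|_1$ terms $\pm w^{k'}(w_i-1)$, with $\|k'\|_1\le\|k\|_1$. Repeating this $r$ times gives
$$w^k=\sum_{|j|<r}\prod_i\binom{k_i}{j_i}(w_i-1)^{j_i}+E_k.$$
Here $E_k$ is a sum of at most $R^r$ terms $\pm w^{k'}\prod_{l=1}^r(w_{i_l}-1)$. The first sum is identified by uniqueness of the Taylor polynomial at $w=1$.

Apply the $l$-th factor of each remainder term to the law of $G_l$. By (3), the term has $\ell_1$ norm at most $\eta^r$.

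There are $R^{O(r)}$ Taylor coefficients, each a polynomial of degree less than $r$. Their expectations under $U$ and $U'$ differ by at most $R^{O(r)}\zeta$, and each multiplies an operator of norm at most $2^r$. ∎

**Lemma 7** *For every key $s$, the output of Algorithm 1 is within total variation distance*
$$\Delta=(R\eta)^r+R^{O(r)}\zeta+2^{-\Omega(n)}$$
*of $X=\Phi_sz$.*

**Proof** Make the parities of the live wires exactly fair, keeping their conditional laws. This changes $X$ by at most $R\zeta$. Draw independent decoys, and form $Y$ from them and the exposed features of $X$.

*The residue.* The vector $Y$ determines $t$ and $l_*$. Different groups of exposed features have disjoint supports, so the $z_a'$ are independent given $Y$, with probabilities $p_a$. The masks make the bits $h_{a^{t_a}}$ uniform and independent of $Y$, $u$ and the exposed features.

Step 2 gives $g_a$ the error rate $p_a$. By Lemma 3, the pair $(Y,X\bmod4)$ therefore has the law of $(Y,\varrho)$, apart from the abort event.

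*The abort event.* With probability $1-2^{-\Omega(n)}$, every $B_i$ is within $n/200$ of $n/2$. The ratio $\Pr\{B_i=j+1\}/\Pr\{B_i=j\}$ equals $(n-j)/(j+1)$ times a weighted average of the odds of the summands. For $|j-n/2|\le n/100$, it lies in $[1/1.05,1.05]$.

Two configurations of one group that are compatible with $Y$ differ by at most seven unit steps of the $B_i$. Their likelihoods thus differ by a factor less than 1.5. Given the parity of its group, the prior odds of $z_a'=1$ are within a factor 1.01 of $1$ for $a\ge1$, and of $1/3$ for $a=0$. Hence $p_a\in[0.38,0.62]$ for $a\ge1$, and $p_0\in[0.17,0.35]$. No abort occurs.

*The remaining information.* Apply step 4 to $(Y,X\bmod4)$. Condition on the exposed features and all wire parities of $X$. The real and simulated sums now lie in the same coset of $4\mathbb Z^d$.

Before blurring, each is $N$ plus one term per wire. A mixed moment of degree less than $r$ expands into $R^{O(r)}$ products of at most $r$ wire moments. By Definition 1, each factor is within $\zeta$ of the corresponding moment of the dead version.

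For the simulated sum, first condition on the decoys, which fixes the parities of the second spare wires. Replace the moments of those wires using property 2, and then average over the decoys using property 3. The moments of the two sums differ by at most $R^{O(r)}\zeta$, and Lemma 6 applies. ∎

### 5.2 Hardness of Forging

Given a list of records, call $(t',u')$ *fresh* if $u_0'\ne0$ and every record has an index $a$ with
$$t_a=1,\qquad f_a=0,\qquad t_a'=0.\tag{4}$$
A triple $(t',u',g')$ *wins* if it is fresh and $g'=F_s(t',u')$.

**Lemma 8** *Suppose LPN is $T$-hard and the key is uniform. A circuit of size $S$ that reads $S$ records wins with probability at most $1/2+2nS/T$, provided $(nS)^C\le T$ for an absolute constant $C$.*

**Proof** In experiment $H_i$, replace $c_0$ by a fair bit in the first $i$ records. In $H_S$ the records are independent of $s_0$. Since freshness requires $u_0'\ne0$, the winning probability there is at most $1/2$.

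Fix $i$. Let $E_a$ be the event that the output wins and $a$ is the least index satisfying (4) for record $i$. These $n$ events partition the winning event. We show that each changes in probability by at most $2/T$ from $H_{i-1}$ to $H_i$.

Choose all key blocks except $s_a$, and use one challenge sample $(u_a,b)$ per record. With probability $50/64$, set $(b',b'')=(b,b)$. Otherwise choose a uniform pair of distinct bits. On an LPN sample, $b'$ and $b''$ are both correct with probability $49/64$ and both wrong with probability $1/64$. They are therefore independent noisy copies of $L_a$, each with error rate $1/8$.

Use $b'$ for $c_a$ when $f_a=1$. Use $b''$ for the term $L_a+\nu_0$ of $c_0$ when $t_a=1$. Everything else can be generated without $s_a$. So can the test for $E_a$, because that event forces $t_a'=0$.

This gives one distinguisher for $H_{i-1}$ and one for $H_i$. On uniform challenges they accept with the same probability. Indeed, $E_a$ requires $t_a=1$ and $f_a=0$ in record $i$. That record's challenge bit then enters only through $b''$, which already makes $c_0$ an independent fair bit.

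Each distinguisher has advantage at most $1/T$. Summing over $a$ and $i$ completes the proof. ∎

**Proposition 9** *Suppose the dictionaries $\Phi_s$ have descriptions of size $\mathrm{poly}(n)$, that $\sigma\le1/\log d$, and that LPN is $T$-hard. If $S=2^{o(n)}$, $S\Delta\to0$ and $(nS)^C\le T$ for a sufficiently large constant $C$, then there is no learner of size $S$ for $\{\Phi_s\}$.*

**Proof** Convert $S$ records into observations with Algorithm 1 and add Gaussian noise. Run the learner, draw once from its sampler, round the result, and decode $(t',u',g_0')$.

By Lemma 7, the sampler is accurate with probability at least $0.9-o(1)$. An independent true observation rounds to $X$ with probability $1-o(1)$. It satisfies $g_0=F_s(t,u)$ with probability at least 0.74.

Each index satisfies (4) independently with probability at least $1/10$. So this observation fails to be fresh with probability at most $S(0.9)^n+o(1)=o(1)$. The constructed circuit therefore wins with probability at least
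$$0.9\,(0.74-0.1)-o(1)>0.57.$$
Its size is $\mathrm{poly}(n,S)$, which contradicts Lemma 8. ∎

### 5.3 Lower Bounds for the IBP

A *statistical query algorithm* sees the data only through expectations of functions into $[-1,1]$, each reported within a given tolerance (Kearns, 1998).

**Theorem 10 (Hardness of the IBP)** *Let $\pi\sim\mathrm{IBP}(\alpha)$ and $0\le\sigma\le1/\log\alpha$. There is $c>0$ such that each statement below holds, for a suitable $d\le\alpha$, with probability $1-o(1)$ as $\alpha\to\infty$.*

(a) *Under the LPN assumption, for every fixed $C$, there is no learner of size $\alpha^C$ for dictionaries with entries in $\{0,\ldots,4\}$.*

(b) *Under subexponential LPN, there is no learner of size $2^{\alpha^c}$ for integer dictionaries with entries in $[0,2^\alpha]$.*

(c) *Unconditionally, no statistical query algorithm learns the dictionaries in (b) with $2^{c\alpha}$ queries of tolerance $2^{-c\alpha}$.*

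**Proof** With probability $1-o(1)$, at least $\alpha/300$ frequencies lie in $J$. Given their number, and in random order, they are independent with density proportional to $1/\pi$. All unused features receive the column 0.

For (a), take $n=\lfloor\alpha^{1/30}\rfloor$ and a fixed integer $r>30C$. Lemma 2(c) supplies all $O(n^2)$ wires with probability $1-o(1)$, and $R=O(n^{11})$.

Let each $G_l$ contain $M=n^{25}$ features with column $4e_i$, for every $i$. A sum of $M$ nearly fair bits is unimodal with largest atom $O(M^{-1/2})$, so $\eta=O(M^{-1/2})$. We use $O(n^{27})$ features and obtain $\Delta\le n^{-r}+2^{-\Omega(n)}$. Apply Proposition 9.

For (b), take $n=\lfloor\alpha^{1/4}\rfloor$, $r=1$ and the wires of Lemma 2(b). In each coordinate use four times the sum from Lemma 13, with $m=n$, as the blur. We use $O(n^3)$ features and obtain $\Delta=2^{-\Omega(n)}$.

Part (c) is proved in Appendix B. ∎

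These obstacles are computational. Each hard family has $2^{O(d)}$ members, so minimum distance estimation learns it from $O(d)$ observations (Yatracos, 1985).

### 5.4 Optimality of Spectral Methods

**Theorem 11** *Assume subexponential LPN. There is $c>0$ such that the following hold for all large $K$, with $\sigma=1/\log K$ and a suitable $d\le2K$.*

(a) *For an explicit vector of $K$ frequencies, there is no learner of size $2^{K^c}$ for dictionaries with entries in $\{0,\ldots,4\}$.*

(b) *For the same frequencies and $2^{-K^c}\le\varsigma\le K^{-2}$, there is no learner of size $\varsigma^{-1/2}$ for dictionaries with entries in $[0,4]$, full column rank and smallest singular value at least $\varsigma$.*

(c) *For $K^{-c}\le\mu\le1/2$, there is no learner of size*
$$K^{c\log K/\log(1/\mu)}$$
*for $K$ fair features of coherence at most $\mu$. Here $d\le K$, and the entries are integers of absolute value at most $4K^2$.*

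Part (c) matches Proposition 5 up to a constant in the exponent.

**Proof** For (a), take $r=n=\lfloor K^{1/13}\rfloor$, fair exposed features and the wires of Lemma 2(a). Then $R=O(n^3)$. Let each $G_l$ contain $n^9$ fair features with column $4e_i$, for every $i$. This uses $O(n^{12})$ features and gives $\Delta=2^{-\Omega(n)}$. Pad with zero columns and apply Proposition 9.

For (b), append $\varsigma I_K$ below these dictionaries. The simulator fills the new coordinates with pure Gaussian noise. This adds at most $\varsigma\sqrt K/\sigma$ to $\Delta$, and $\varsigma^{1/2}\sqrt K/\sigma\to0$.

Part (c) is proved in Appendix C. ∎

**Other observation models.** Proposition 9 needs only that observations can be generated from $X$, and that $X$ can be recovered from them with probability $1-o(1)$. For example, replace each $X_i$ in Theorem 11(a) by $K^3$ conditionally independent bits, each zero with probability $e^{-X_i/K}$. Hoeffding's inequality gives recovery. The same lower bound therefore holds for the noisy-OR model of Wood et al. (2006).

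## 6 Conclusion

Under LPN, a linear image of independent bits can be too hard to imitate, even when the frequencies come from the IBP prior. The dependence of spectral methods on singular values cannot be removed, and their dependence on coherence is optimal up to a constant in the exponent.

For unrestricted algorithms, a gap remains between $2^{\alpha^c}$ and $e^{O(\alpha)}$. The construction uses binary amplitudes. It does not settle sparse factor analysis with continuous amplitudes or the hierarchical Dirichlet process.

## Appendix A. Proof of Lemma 2(c)

We need a subset sum approximation of the kind studied by Lueker (1998). It follows from an entropy argument in the style of Kaimanovich and Vershik (1983).

**Lemma 12** *Let $a_1,\ldots,a_{M+1}$ be i.i.d. vectors whose subset sums always take at most $e^H$ values. Given these vectors, put $U=\sum_{i\le M}z_ia_i$ with independent fair bits, and define*
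$$\delta(a)=\|\mathrm{law}(U)-\mathrm{law}(U+a)\|_1.$$
*Then $\delta$ is symmetric and subadditive, and $\mathbf E\,\delta(a_{M+1})\le\sqrt{8H/M}$.*

**Proof** The first claims follow from translation invariance of the norm. Put $U^+=U+z_{M+1}a_{M+1}$. Independence of the bits gives $\sum_iI(z_i;U^+\mid a_1,\ldots,a_{M+1})\le H$. By symmetry, the last term is at most $H/M$. By Pinsker's inequality, it is at least $\mathbf E\,\delta(a_{M+1})^2/8$. ∎

Constants in the rest of this appendix may depend on $r$. Put $\gamma(\pi)=(2^j\kappa_j(\pi))_{j\le r}$. Choose $A\ge1$ such that $|\kappa_j|\le A$ on $J$ for all $j\le r$. Consider a pool of $M=n^8$ random frequencies.

**Claim.** With probability $1-O(\sqrt{n/M})$, every $y\in[-A,A]^r$ is within $O(M2^{-n})$ of a difference of two subset sums of the vectors $\gamma(\pi_i)$.

Since $\kappa_j$ has degree exactly $j$, the Jacobian of $\sum_{i=1}^r\gamma(\pi_i)$ is a nonzero multiple of the Vandermonde determinant. This sum therefore has a density $f$. The difference of two independent copies has density bounded below near zero, because the autocorrelation of $\min(f,1)$ is continuous and positive there.

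Further convolution gives a signed sum $V$ of $L=O(1)$ independent copies of $\gamma(\pi)$ whose density is bounded below on $[-2A,2A]^r$. Take $V$ independent of the pool.

Round each vector $\gamma(\pi)$ to $2^{-n}\mathbb Z^r$, and let $\hat V$ be the corresponding signed sum. Apply Lemma 12 to the rounded pool, with $H=O(n)$. Subadditivity gives $\mathbf E\,\delta(\hat V)=O(\sqrt{n/M})$.

Call a point *good* if it is within $\ell_\infty$ distance $L2^{-n}$ of a grid point with $\delta<1$. By Markov's inequality and the density bound, the expected volume of bad points in $[-2A,2A]^r$ is $O(\sqrt{n/M})$. With the claimed probability, this volume is less than $1/2$.

For each $y\in[-A,A]^r$, there is then a point $y'\in[-A,A]^r$ such that both $y'$ and $y'+y$ are good. The difference of their grid points has $\delta<2$. The support of $U$ thus meets its translate by this difference, which is therefore a difference of rounded subset sums. Undoing the rounding proves the claim.

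Now give $n$ features the column $2v$ in the live version and 0 in the dead version. For each of them, with frequency $p$, apply the claim to a separate pool with $y=(\kappa_j(p))_{j\le r}$. Give the column $4v$ to the added subset in the dead version, and to the subtracted subset in the live version. All $n$ pools succeed with probability $1-O(n^{-5/2})$.

By (2), the cumulants of the two versions agree through order $r$, up to $n^{O(1)}2^{-n}$. So do their moments.

Finally, consider any fewer than $r$ features of the live version. At least $n-r$ other nearly fair bits enter its parity. Conditioning on that parity changes the joint law of the chosen features by $O(0.002^{n-r})$. All three properties of Definition 1 follow. ∎

## Appendix B. Proof of Theorem 10(c)

**Lemma 13** *For any $8m$ nearly fair bits, there are weights $w_i\in\{1,\ldots,2^m\}$ such that $U=\sum_iw_iz_i$ satisfies $d_{\rm TV}(U,U+1)=O(\sqrt m\,2^{-m})$.*

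**Proof** Choose the weights independently and uniformly. If $2\pi2^{-m}\le|\theta|\le\pi$, then $|\mathbf Ee^{iw\theta}|\le1/2$. Hence, for $p\in J$,
$$\mathbf E_w|1-p+pe^{iw\theta}|^2\le0.751.$$
For such $\theta$, the characteristic function $\psi$ of $U$ satisfies $\mathbf E_w|\psi(\theta)|^2\le0.751^{8m}\le2^{-3m}$. For smaller $|\theta|$, use $|1-e^{i\theta}|\le|\theta|$.

Parseval's identity gives $\mathbf E_w\|\mathrm{law}(U)-\mathrm{law}(U+1)\|_2^2=O(2^{-3m})$. The support has size $O(m2^m)$, so Cauchy–Schwarz finishes the proof. ∎

The rest is the parity argument of Kearns (1998). Take $m=\lfloor\alpha/3000\rfloor$ and $m$ further nearly fair bits $z$. For $s\in\{0,1\}^m$, consider
$$X=\Big(z,\ \sum_is_iz_i+2U\Big).$$
Replacing $\sum_is_iz_i$ by its parity changes the law by $O(m^{3/2}2^{-m})$. After this replacement, the expectation of a query has the form
$$\mathbf Ef_0(z)+\mathbf E\big[f_1(z)(-1)^{\langle s,z\rangle}\big],\qquad |f_1|\le1,$$
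where $f_0,f_1$ do not depend on $s$.

By Parseval's identity, the mean square of the second term over uniform $s$ is at most $\sum_z\Pr(z)^2\le0.501^m$. Thus $\mathbf Ef_0$ is a valid answer at tolerance $2^{-m/5}$ for all but a $2^{-m/2}$ fraction of secrets.

After $2^{m/5}$ queries answered this way, the transcript is valid for almost every $s$ and is independent of $s$. Distinct parities disagree with probability at least 0.499, so the rounded observation laws are at distance at least $0.499-o(1)$. Any one output is accurate for at most one secret. ∎

## Appendix C. Proof of Theorem 11(c)

All features in this appendix are fair. Put
$$n=\lfloor K^{1/32}\rfloor,\qquad D=\lceil C_1\mu^{-2}\log n\rceil,\qquad r=\left\lfloor\frac{c_1\log n}{\log(1/\mu)}\right\rfloor.$$
Choose $C_1$ large, then $c_1$ small, and suppose $\mu\ge n^{-c_1}$. Then $r\ge1$ and $D/r\le(4C_1/c_1)\mu^{-3}$. Consequently,
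$$D\le n,\qquad 2^r\le n,\qquad (2eD/r)^r\le n.$$
Add $D$ *label coordinates* to the main coordinates.

**Wires.** Identify $\mathbb F_3$ with $\{-1,0,1\}$, and choose $\ell$ with $n^6\le3^\ell<3n^6$. To form a *bundle* of weight $w$ in direction $v$, draw a uniform affine map $\lambda:\mathbb F_3^\ell\to\mathbb F_3^D$. Use one feature with column $(2wv,4\lambda(y))$ for each $y\in\mathbb F_3^\ell$.

The live version has $n$ independent bundles of weight $|A|$ for each $A\subseteq\{1,\ldots,r\}$ of odd size. The dead version has the same for each $A$ of even size.

In a given bundle, some set of at most $r$ rows of the linear part is dependent with probability at most $(2eD/r)^r3^{-\ell}\le n^{-5}$. There are $O(n^4)$ bundles, so with probability $1-o(1)$ this never happens. In every bundle, any $r$ coordinates of $\lambda(y)$ are then exactly uniform as $y$ varies.

The finite difference identity
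$$\sum_{A\subseteq\{1,\ldots,r\}}(-1)^{|A|}|A|^j=0\qquad(0\le j<r)$$
and (2) show that the two versions have equal cumulants below order $r$. The parity of the live version involves at least $r$ fair bits, so conditioning on it preserves these moments.

For the decoy, replace each affine map of the live version by its linear part. The moments below order $r$ are unchanged. Each bundle of weight 1 now contains the column $(2v,0)$, and $n$ of these features supply $B$. The wires have order $r$ and error 0, with $R=O(n^{11})$.

**Blur.** Give each $G_l$ a total of $M=n^{31}$ independent uniform columns from $\{-4,0,4\}^d$. Lemma 12 applies with $H=d\log(2M+3)$.

Let $a$ be a uniform column conditioned on $a_i=0$. The laws of $a$ and $a+4e_i$ are each at most three times the uniform law. Subadditivity therefore gives
$$\mathbf E\,\delta(4e_i)\le6\sqrt{8H/M}.$$
Summing over $i$ and $l$ gives $o(n^{-12})$, so $R\eta\le1/n$ with probability $1-o(1)$. Add further random blur columns until there are exactly $K$ features. This cannot increase $\eta$. We obtain $\Delta\le n^{-r}+2^{-\Omega(n)}$.

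**Coherence.** The label parts of any two wire or blur columns, divided by 4, are independent and uniform on $\{-1,0,1\}^D$. This includes two columns of one bundle, since a random affine map is pairwise independent.

For large $C_1$, Hoeffding's inequality shows that, with probability $1-o(1)$, all these labels have squared norm at least $D/2$ and pairwise inner products at most $\mu D/4$ in absolute value.

Multiply the label coordinates by $K^2$ and the private coordinates by $K$. Each normalized wire or blur column is now within $O(n/K)$ of its normalized label. Each normalized exposed column is within $O(1/K)$ of its own private unit vector. The coherence is therefore at most $\mu/2+O(n/K)\le\mu$, and all entries are at most $4K^2$ in absolute value.

Fix a realization with all these properties. The rescaling does not affect Proposition 9, because the forger can apply it before adding noise and undo it after rounding. Taking $S=n^{r/2}$ gives $S\Delta\to0$ and $S\ge K^{c\log K/\log(1/\mu)}$. ∎
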